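# Dimension Measures Description Length: Two-Part Codes Below the Learning Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Urdshals et al. (2025) gave a two-part code for singular models with redundancy $\lambda\log n-(m-1)\log\log n+O_p(1)$, where $\lambda$ is the learning coefficient and $m$ its multiplicity. We construct a two-part code with redundancy $\frac k2\log n+O_p(1)$, where the integer $k$ is a dimension attached to the level sets of $(\lambda,m)$. We prove that $k\le2\lambda$ everywhere, and that $k<2\lambda$ wherever $(\lambda,m)$ differs from its generic values. On a finite alphabet the upper bound holds for every sequence, with a single constant. No code improves on the new rate, except on a null subset of each stratum. The results extend to ReLU networks, continuous outcomes and vanishing probabilities.

## 1 Introduction

How many bits does it cost to say which distribution in a model explains a dataset? For a regular model with $d$ parameters and $n$ samples, the cost is about $\frac d2\log n$, and this is known to be optimal (Rissanen, 1984). Neural networks are singular, so this answer does not apply to them. Urdshals et al. (2025, Theorem 1) treat analytic models on a finite alphabet whose probabilities are bounded away from zero. They give a two-part code whose redundancy on i.i.d. data from any $q$ in the model is

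$$R_n=\lambda(q)\log n-(m(q)-1)\log\log n+O_p(1).\tag{1}$$

The same expression governs the Bayesian free energy (Watanabe, 2009), so it is tempting to regard $\lambda\log n$ as the minimum description length (MDL) of $q$. However, (1) comes with no converse.

There is a simple reason to expect a shorter description. A small $\lambda(q)$ means that a large volume of parameters approximates $q$. The total volume is finite, so few distributions can have this property. A sender could first announce the value of $(\lambda,m)$ and then locate $q$ among the distributions that share it. For this to work, there must be finitely many values, and the corresponding sets must have low dimension. These sets must also admit efficient grids despite their own singularities. We prove all three facts.

**Contributions.**

- **We lower the leading term of (1) and prove a matching converse** (Theorem 1). One two-part code achieves $\frac{k(q)}2\log n$ at every $q$. For an analytic model on a parameter set with connected interior, this is strictly better than (1) wherever (1) differs from the classical $\frac r2\log n$, where $r$ is the generic rank of the Fisher information.
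- **We strengthen the guarantee and weaken the hypotheses.** The upper bound is non-asymptotic, uniform in $q$, and valid for individual sequences. It needs neither a finite alphabet nor a smooth parameterization. Appendix B treats vanishing probabilities and autoregressive models.
- **We show that the gain persists near singularities** (Theorem 2). When the generic rank is constant, the saving that parameter volume offers over $\frac r2\log n$ can be multiplied by a fixed factor greater than one, uniformly in $q$ and $n$.

## 2 Related Work

**Code lengths in singular models.** The closest result is (1). Watanabe (2009) proved the same expansion for Bayesian mixtures. Troiani and Murfet (2026) recently obtained it as an upper bound for the Solomonoff distribution. We know of no earlier general bound for singular models with a leading coefficient below $\lambda$.

**Two-part codes and model selection.** Sending a submodel and then a grid point in it is a classical device (Rissanen, 1984; Barron and Cover, 1991; Grünwald, 2007). Miyamoto et al. (2023) give two-part codes with sharper constants for individual sequences, assuming positive definite Fisher information. Geiger et al. (2001) stratify graphical models with hidden variables into manifolds. What is new here is that the learning coefficient itself supplies a finite list of submodels, and that coding with this list beats (1).

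**Lower bounds.** Our converse is a version of Rissanen's theorem on each stratum. Its proof uses the mutual information bound of Haussler and Opper (1997). For regular models, the parameters at which Rissanen's bound can fail were studied by Barron and Hengartner (1998) and, in terms of Hausdorff dimension, by Takahashi (2004).

**Geometric tools.** We use the volume theorem of Comte et al. (2000) and the Yomdin–Gromov parameterization in the form given by Pila and Wilkie (2006). The packing argument behind $k\le2\lambda$ is standard in multifractal analysis (Falconer, 2003). Lemma 1 is in the spirit of Sontag (2002). Lemma 5 is a discrete version of the integrability theorem for pushforward measures of Glazer et al. (2022, Theorem 1.1).

## 3 Theory: Stratified MDL

### 3.1 Setup

Let $\mathcal M=\{p_w:w\in W\}$ be a model on an outcome space $\mathcal X$. The parameter set $W\subset\mathbb R^d$ is compact, and Lebesgue measure is normalized so that $\mathrm{Vol}(W)=1$. Our standing assumptions are in Appendix A.1. They cover the models in (1), ReLU networks and transformers with finitely many outcomes, and analytic regression networks with Gaussian noise.

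The assumptions provide an envelope $B(x)\ge1$ for the derivatives of the log-likelihood. We write $B_n=\frac1n\sum_iB(x_i)$. This quantity is bounded when $\mathcal X$ is finite, and in general $\mathbb E_qB_n$ is bounded uniformly over $q\in\mathcal M$. Here $\mathbb E_q$ refers to i.i.d. sampling from $q$.

We measure lengths in nats and ignore rounding. A *code* is a sequence of sub-probability densities $P_n$ on $\mathcal X^n$. Its redundancy relative to $q$ is

$$R_n=\log\frac{\prod_iq(x_i)}{P_n(x_1,\dots,x_n)}.$$

A *two-part code* has, for each $n$, a finite list of distributions $p\in\mathcal M$ with lengths satisfying Kraft's inequality $\sum_pe^{-\mathrm{len}(p)}\le1$. The list does not depend on $q$. The sender uses the best entry, so

$$R_n=\min_p\Big\{\mathrm{len}(p)+\sum_{i=1}^n\log\frac{q(x_i)}{p(x_i)}\Big\}.$$

Let $h(q,p)=\|\sqrt q-\sqrt p\|_2$ be the Hellinger distance, and put

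$$V_q(\epsilon)=\mathrm{Vol}\{w:D_{\rm KL}(q\|p_w)\le\epsilon\},\qquad v_q(\delta)=\mathrm{Vol}\{w:h(q,p_w)\le\delta\}.$$

The learning coefficient $\lambda=\lambda(q)$ and multiplicity $m=m(q)$ are the exponents in

$$V_q(\epsilon)\asymp\epsilon^{\lambda}\big(\log\tfrac1\epsilon\big)^{m-1},\qquad v_q(\delta)\asymp\delta^{2\lambda}\big(\log\tfrac1\delta\big)^{m-1}\qquad(\epsilon,\delta\to0).\tag{2}$$

Lemma 2 shows that these exponents exist and take finitely many values. Lemma 1 identifies $\mathcal M$ with a compact subanalytic subset of some $\mathbb R^L$. Dimensions and the Hausdorff measures $\mathcal H^j$ refer to this embedding.

The *level set* of $q$ is

$$\Lambda(q)=\{p\in\mathcal M:\lambda(p)=\lambda(q),\ m(p)=m(q)\}.$$

A level set $\Lambda$, or its pair $(\lambda,m)$, is *generic* if $\mathrm{Vol}\{w:p_w\in\Lambda\}>0$. A distribution is *exceptional* if its level set is not generic.

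By Theorem 3, every generic pair has the form $(r/2,1)$, where $r$ is the rank of the Fisher information on some open set of parameters. If the model is analytic and $W$ has connected interior, there is only one such rank. In that case $q$ is exceptional exactly when $(\lambda(q),m(q))\ne(r/2,1)$.

Finally, let

$$\rho(q)=\min_{\delta>0}\dim\{p\in\Lambda(q):h(p,q)<\delta\}$$

be the local dimension of the level set at $q$. Define

$$\mathcal M_j=\overline{\{q:\rho(q)\le j\}},\qquad k(q)=\min\{j:q\in\mathcal M_j\},\qquad S_j=\{q:k(q)=j\}.\tag{3}$$

Thus $k(q)$ is the smallest value of $\rho$ that occurs in every neighborhood of $q$. We call the sets $S_j$ *strata*. By Lemma 3, $\dim\mathcal M_j\le j$, and $S_j$ has dimension exactly $j$ near each of its points.

### 3.2 Two-Part Codes

**Theorem 1.** *There are a two-part code and a constant $C$, both depending only on the model, for which the following hold.*

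**(a)** *For every $n\ge1$, every sequence $x_1,\dots,x_n$ and every $q\in\mathcal M$,*

$$R_n\le\frac{k(q)}2\log n+CB_n.$$

*In particular, $\mathbb E_qR_n\le\frac{k(q)}2\log n+O(1)$ uniformly in $q$.*

**(b)** *If $\mathcal X$ is finite, the remainder in (a) is bounded by a constant, and for i.i.d. data from any $q\in\mathcal M$,*

$$R_n=\frac{k(q)}2\log n+O_p(1).$$

**(c)** *Every $q$ satisfies $k(q)\le2\lambda(q)$. The inequality is strict at every exceptional $q$, and in particular whenever $m(q)>1$.*

**(d)** *For any code, two-part or not, any $j$, and $\mathcal H^j$-almost every $q\in S_j$,*

$$\limsup_{n\to\infty}\Big(\mathbb E_qR_n-\frac{k(q)}2\log n\Big)>-\infty.$$

*Moreover, if a code satisfies $\mathbb E_qR_n\le\alpha(\lambda(q),m(q))\log n+o(\log n)$ at every $q$, for some function $\alpha$, then $\alpha(\lambda(q),m(q))\ge k(q)/2$ at every $q$.*

By (b) and (c), the code is never worse than (1), up to $O_p(1)$. At every exceptional distribution it is better by a positive multiple of $\log n$. The null set in (d) cannot be avoided, since any single distribution can be added to a codebook at constant cost.

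*Proof.* We first discretize the sets $\mathcal M_j$. An ordinary $n^{-1/2}$-net would not give (a): on an arbitrary sequence, a step of size $n^{-1/2}$ can change the log-likelihood by order $\sqrt n$. Theorem 4 instead places grids in smooth charts, where the first-order change vanishes at a maximizer. It gives a constant $K$ and sets $\Gamma_{n,j}\subset\mathcal M_j$ with $|\Gamma_{n,j}|\le Kn^{j/2}$ such that

$$\min_{p\in\Gamma_{n,j}}\sum_{i=1}^n\log\frac{q(x_i)}{p(x_i)}\le KB_n\tag{4}$$

for all $q\in\mathcal M_j$ and all sequences.

The first part of the message names an index $j\in\{0,\dots,\dim\mathcal M\}$ and a point $p\in\Gamma_{n,j}$. We give it the length

$$\mathrm{len}(j,p)=\frac j2\log n+c_0,\qquad c_0=\log\big(K(1+\dim\mathcal M)\big).\tag{5}$$

Kraft's inequality follows from the bound on $|\Gamma_{n,j}|$. Taking $j=k(q)$ in (4) proves (a).

For (b), only the lower bound remains. Let $\hat q_n$ be the empirical distribution. Then

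$$R_n=\min_{j}\min_{p\in\Gamma_{n,j}}\Big\{\frac j2\log n+c_0+nD_{\rm KL}(\hat q_n\|p)\Big\}-nD_{\rm KL}(\hat q_n\|q).\tag{6}$$

The subtracted term is at most $n\sum_{x:q(x)>0}(\hat q_n(x)-q(x))^2/q(x)$, whose mean is at most $|\mathcal X|-1$. It is therefore $O_p(1)$.

If $j<k(q)$, the compact set $\mathcal M_j$ does not contain $q$. Since $\hat q_n\to q$ almost surely and $D_{\rm KL}\ge h^2$, all entries in (6) with this $j$ eventually exceed a fixed positive multiple of $n$. All entries with $j\ge k(q)$ are at least $\frac{k(q)}2\log n+c_0$. This proves (b).

For (c), definition (3) gives $k(q)\le\rho(q)\le\dim\Lambda(q)$. Theorem 3 shows that $\dim\Lambda(q)\le2\lambda(q)$, with equality only for generic level sets, and that generic level sets have $m=1$.

The first claim in (d) is Theorem 5(ii) applied to $S_j$. For the second, apply that theorem to $\Lambda(q)$. The function $\alpha$ is constant on this set, so its value there is at least $\frac12\dim\Lambda(q)\ge\frac12k(q)$. ∎

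### 3.3 Distributions near a singularity

At a finite sample size, a distribution close to an exceptional one also attracts a large parameter volume. A code with lengths set by volume pays about $-\log V_q(1/n)$ for it. Relative to the classical cost $\frac r2\log n$, this is a saving of

$$\Delta_n(q)=\frac r2\log n+\log V_q(1/n).$$

Theorem 1 does not capture this effect, since it charges full price just outside a stratum. The next result improves on the volume bound at these distributions too.

Assume that the Fisher information has the same rank $r$ at almost every parameter. Let $\Phi:W\to\mathbb R^L$ be the map $w\mapsto p_w$ in the coordinates of Lemma 1. Let $J(w)$ be the largest absolute value of an $r\times r$ minor of $D\Phi(w)$, with $J=1$ if $r=0$. Put

$$\eta_*=\sup\Big\{\eta\ge0:\int_WJ^{-\eta}\,dw<\infty\Big\}.$$

**Theorem 2.** *Under this rank assumption, $\eta_*>0$. For every $0<\eta<\eta_*$ there are a two-part code and a constant $C$ such that Theorem 1(a) holds and, for all $n\ge1$ and $q\in\mathcal M$,*

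$$\mathbb E_qR_n\le\frac r2\log n-(1+\eta)\max\{\Delta_n(q),0\}+C.\tag{7}$$

*In addition, every $q$ satisfies*

$$\lambda(q)-\frac{k(q)}2\ge\eta\Big(\frac r2-\lambda(q)\Big).\tag{8}$$

The right side of (7) is at most $-\log V_q(1/n)-\min\{1,\eta\}|\Delta_n(q)|+C$. The gain over the volume bound therefore diverges along any sequence $q_n$ with $|\Delta_n(q_n)|\to\infty$.

*Proof.* Lemma 5 gives $\eta_*>0$. Set $\delta=n^{-1/2}$ and choose $q_1,q_2,\dots$ in turn. Call a distribution eligible if its Hellinger distance from every point already chosen exceeds $2\delta$. At each step, choose an eligible $q_i$ whose volume $v_{q_i}(\delta)$ is at least half the supremum over eligible distributions. The process stops because $\mathcal M$ is compact.

By Lemma 5, $\sum_iv_{q_i}(\delta)^{1+\eta}\le C_1\delta^{r\eta}$. Hence the lengths

$$\mathrm{len}(q_i)=-(1+\eta)\log v_{q_i}(\delta)+\log(C_1\delta^{r\eta})$$

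satisfy Kraft's inequality.

Given $q$, let $q_i$ be the first chosen point within $2\delta$ of it. Then $q$ was eligible at step $i$, so

$$v_{q_i}(\delta)\ge\tfrac12v_q(\delta)\ge\tfrac12V_q(1/n).$$

Also $nD_{\rm KL}(q\|q_i)\le4\kappa$, where $\kappa$ is the constant in assumption (A3). The entry $q_i$ thus has expected redundancy at most $\frac r2\log n-(1+\eta)\Delta_n(q)+C$.

Merge this list with the list of Theorem 1, adding $\log2$ to every length. By Lemma 1(ii), $\mathcal M$ is the closure of the $r$-dimensional set $\Phi(W^\circ)$, so $k(q)\le r$. Theorem 1(a) then covers the case $\Delta_n(q)<0$, which completes (7).

For (8), let $j=\dim\Lambda(q)$ and apply Lemma 5 to the points given by Lemma 4(ii). This yields $\delta^{-j}\delta^{2\lambda(1+\eta)}=O(\delta^{r\eta})$ as $\delta\to0$. Hence $k(q)\le j\le2\lambda(1+\eta)-r\eta$. ∎

### 3.4 Relation to compressibility

The same arguments determine which complexity measures are achievable code lengths. The word "definable" is explained in Appendix A.1. It includes subanalytic functions, as well as $\lambda$ and $k$.

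**Corollary 1.** *For a definable function $\alpha:\mathcal M\to[0,\infty)$, the following are equivalent.*

1. *Some code has $\mathbb E_qR_n\le\alpha(q)\log n+o(\log n)$ at every $q$.*
2. *$\dim\{q:\alpha(q)\le t\}\le2t$ for every $t\ge0$.*
3. *Some two-part code has $R_n\le\frac12\lfloor2\alpha(q)\rfloor\log n+CB_n$ for all $n$, all $q$ and all sequences.*

*Proof.* Theorem 5(ii), applied to $\{\alpha\le t\}$, shows that 1 implies 2. Assume 2. The set $\{\alpha<(j+1)/2\}$ is a countable union of sets of dimension at most $j$, so its closure has dimension at most $j$. Use this closure in place of $\mathcal M_j$ in (4) and (5) for $j<\dim\mathcal M$, and keep $\mathcal M$ for $j=\dim\mathcal M$. This gives 3. Taking expectations in 3 gives 1. ∎

Condition 2 plays the role of Kraft's inequality for complexity measures. The learning coefficient satisfies it, but has room to spare on every exceptional level set.

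## 4 Results

We compute the improvement in three models. In each, $p_w$ is the softmax of a vector of logits $\theta(w)$ together with one further logit fixed at zero. On compact sets, $h$ is then comparable to the Euclidean distance between logits.

**Diagonal linear network.** Let $\theta_i=w_iw_i'$ for $1\le i\le N$, with $W=[-1,1]^{2N}$. Under $\mathrm{Vol}$, the $\theta_i$ are independent with density $\frac12\log(1/|t|)$. An interval of radius $\delta$ around $t$ has mass of order $\delta\log(1/\delta)$ if $t=0$, and of order $\delta$ if $0<|t|<1$.

A point of the open cube with $s$ nonzero coordinates therefore has $(\lambda,m)=(N/2,\,1+N-s)$. Near this point its level set is an $s$-dimensional coordinate plane, and all nearby points have at least $s$ nonzero coordinates. Hence $k=s$.

**Two-layer linear network.** Let $\theta=A_2A_1$, where $A_1,A_2$ are $N\times N$ matrices of operator norm at most one. Suppose the true $\theta$ has rank $s=N-t$ and operator norm less than one. Its most degenerate factorizations, in which both factors have rank $s$, meet the interior of $W$. The formula of Aoyagi and Watanabe (2005) gives

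$$2\lambda=N^2-\lfloor t^2/4\rfloor,\qquad m=1+(t\bmod2).$$

This pair determines $t$, so the level set is locally the manifold of matrices of rank $s$. Nearby matrices have rank at least $s$. Hence $k=N^2-t^2$.

| Model | Redundancy in (1) | Redundancy in Theorem 1 |
|---|---|---|
| Diagonal, $s$ nonzero logits | $\frac N2\log n-(N-s)\log\log n$ | $\frac s2\log n$ |
| Two-layer, rank $N-t$, $t$ even | $\big(\frac{N^2}2-\frac{t^2}8\big)\log n$ | $\big(\frac{N^2}2-\frac{t^2}2\big)\log n$ |

In these examples the general construction recovers the familiar rates of sparse and low-rank codes. For fixed $s\ge1$, the ratio between the old and new leading coefficients grows linearly with $N$.

**A single degenerate parameter.** Let $\theta=w^a$ on $W=[0,1]$, with an integer $a\ge2$. Here $r=1$, $J\asymp w^{a-1}$ and $\eta_*=1/(a-1)$. At $\theta=0$ we have $\lambda=1/(2a)$ and $k=0$, so (8) becomes an equality at $\eta=\eta_*$.

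For $\eta>\eta_*$, the right side of (7) at $\theta=0$ tends to $-\infty$, whereas $\mathbb E_qR_n\ge0$. The threshold $\eta_*$ in Theorem 2 therefore cannot be raised in general.

At $\theta=n^{-\beta}$ with $0<\beta<\frac12$, the volume bound has leading coefficient $\frac12-\beta+\beta/a$. Theorem 2 gives coefficients arbitrarily close to $\frac12-\beta$.

## 5 Conclusion

The learning coefficient gives the cost of describing a distribution when code lengths are set by parameter volume. At every exceptional distribution a shorter description exists, and one two-part code provides all of these descriptions at once. Its redundancy is half the dimension of the stratum times $\log n$, which is optimal almost everywhere on that stratum.

Our constants are not explicit and may grow quickly with the size of the model. We give no efficient way to compute the strata. The results also concern optimal codes, so they do not conflict with the empirical link between learning coefficients and weight quantization reported by Urdshals et al. Estimating $k$ for a trained network would show how much room there is to improve on codes based on volume.

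# Appendix

Appendix A states the assumptions and proves the results used in Section 3. Appendix B extends Theorem 1 to vanishing probabilities and to dependent data.

## A Theoretical results for Stratified MDL

### A.1 Assumptions

We use *subanalytic* to mean globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. We use *definable* to mean definable in the larger structure $\mathbb R_{\rm an,exp}$, which also contains the exponential function.

**The model.** The set $W$ is nonempty, compact and subanalytic, and is the closure of its interior. Passing to the closure of the interior changes no volume. It discards only distributions for which $V_q(\epsilon)=0$ at small $\epsilon$, and these have no learning coefficient.

We assume that $p_w=f_{\theta(w)}$, where $\theta:W\to\mathbb R^N$ is continuous and subanalytic. Put $\Theta=\theta(W)$. The $f_\theta$ are positive probability densities with respect to a $\sigma$-finite measure $\nu$, defined for $\theta$ in an open set $U\supset\Theta$. We require the following.

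- **(A1)** The map $\theta\mapsto\sqrt{f_\theta}$ is real analytic from $U$ to $L^2(\nu)$. Densities in $\mathcal M$ that agree almost everywhere agree everywhere.
- **(A2)** For every $x$, the map $\theta\mapsto\log f_\theta(x)$ is $C^2$ on $U$. The envelope
$$B(x)=1+\sup_{\theta\in\Theta}\big(\|\nabla\log f_\theta(x)\|+\|\nabla^2\log f_\theta(x)\|\big)$$
satisfies $\sup_{q\in\mathcal M}\mathbb E_qB<\infty$.
- **(A3)** There is a constant $\kappa$ with $D_{\rm KL}(q\|p)\le\kappa\,h(q,p)^2$ for all $p,q\in\mathcal M$.

The reverse inequality $h^2\le D_{\rm KL}$ always holds.

**Finite outcome spaces.** Suppose that $\mathcal X$ is finite and that $w\mapsto p_w$ is positive, continuous and subanalytic. Take $\theta(w)=\log p_w$ and let $f_\theta$ be the softmax of $\theta$. Then (A1) and (A2) are immediate.

For (A3), write $y=\sqrt{p/q}$. The bound $\log y\ge1-1/y$ gives

$$q\log\frac qp-q+p=q(y^2-1-2\log y)\le\Big(1+\frac2y\Big)\big(\sqrt p-\sqrt q\big)^2.\tag{9}$$

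Sum over $x$ and use that $y$ is bounded away from zero.

This case contains the models of Urdshals et al. It also contains softmax networks built from analytic operations and continuous semialgebraic ones, such as ReLU and max-pooling.

**Continuous outcomes.** Let an input $z$ have a fixed compactly supported law, and let the output be $y\sim\mathcal N(g_w(z),I)$, with $g$ jointly analytic. Restrict $z$ to its support and take $\theta=w$. The function $g$ extends holomorphically and boundedly to a complex neighborhood of $W$, uniformly in $z$, which gives (A1). We have $B(z,y)=O(1+|y|)$, which gives (A2). Both $D_{\rm KL}$ and $h^2$ are comparable to $\mathbb E|g_w-g_{w'}|^2$, which gives (A3).

**Results from tame geometry.** We use the following published facts.

**(T1)** (van den Dries and Miller, 1994; van den Dries, 1998.) Both structures are o-minimal and admit analytic cell decomposition. In either structure:

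- Sets and functions given by first-order formulas belong to the structure. This includes closures, limits, derivatives and the dimensions of fibers.
- A subset of $\mathbb R$ is a finite union of points and intervals.
- Every set is a finite union of cells, which are connected analytic manifolds. The cells can be chosen so that given maps are analytic on each.
- Maps do not increase dimension, and taking the closure preserves it.
- Surjections have sections in the structure, and the finite fibers of a map have bounded size.

It follows that a nonempty definable set of dimension $j$ contains a compact set of positive $\mathcal H^j$-measure, and that $\mathcal H^j$ is $\sigma$-finite on it. In particular, it cannot be covered by countably many definable sets of smaller dimension.

**(T2)** (Comte et al., 2000; see also Cluckers and Miller, 2011.) Let $Y\subset\mathbb R^a\times\mathbb R^d$ be bounded and subanalytic. The volume of the fiber $Y_t$ is a polynomial in subanalytic functions of $t$ and logarithms of positive subanalytic functions of $t$. In particular, it is definable.

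A subanalytic function of one small positive variable has a convergent Puiseux expansion. So for $a=1$ and small $t>0$, the volume is a finite sum $\sum_lg_l(t)(\log\frac1t)^l$ with Puiseux series $g_l$. Hence it either vanishes for all small $t>0$, or

$$\mathrm{Vol}(Y_t)\sim c\,t^{b}\big(\log\tfrac1t\big)^{l}\qquad\text{with }c>0,\ b\in\mathbb Q,\ l\in\mathbb Z_{\ge0}.\tag{10}$$

**(T3)** (Pila and Wilkie, 2006, Theorem 2.3.) A bounded definable set of dimension $j$ is the union of the images of finitely many $C^3$ maps on $(0,1)^j$ whose derivatives up to order three are bounded.

### A.2 Lemmas

**Lemma 1.**

**(i)** *There is a linear map $\Pi:L^2(\nu)\to\mathbb R^L$ of norm at most one such that $p\mapsto\Pi\sqrt p$ is injective on $\mathcal M$. It maps $(\mathcal M,h)$ homeomorphically onto a compact subanalytic set. In these coordinates $h$ is subanalytic and is at least the Euclidean distance.*

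**(ii)** *Let $\Phi(w)=\Pi\sqrt{p_w}$. There is an open subanalytic set $W^\circ\subset W$, dense and of full volume, on which $\theta$ is analytic and $D\Phi$ has locally constant rank. Near a point of $W^\circ$ where this rank is $r$, there are analytic coordinates $(u,u')\in\mathbb R^r\times\mathbb R^{d-r}$ in which $p_w$ depends only on $u$. The Fisher information has rank $r$ there.*

*Proof.* (i) The closed span of $\{\sqrt{f_\theta}:\theta\in\Theta\}$ is separable. Choose an orthonormal basis $(e_i)$ for it. The functions $G_i(\theta)=\langle\sqrt{f_\theta},e_i\rangle$ are analytic on $U$. For $L\le\infty$, let $Z_L$ be the set of pairs $(\theta,\theta')\in\Theta^2$ with $G_i(\theta)=G_i(\theta')$ for all $i\le L$.

We claim that every subanalytic $Y\subset\Theta^2$ satisfies $Y\cap Z_L=Y\cap Z_\infty$ for some finite $L$. We use induction on $\dim Y$, starting from the empty set. By cell decomposition we may assume that $Y$ is a connected analytic manifold. If $Y\subset Z_\infty$, there is nothing to prove. Otherwise some $G_i(\theta)-G_i(\theta')$ is not identically zero on $Y$. Its zero set $Y'\subset Y$ is subanalytic and has smaller dimension. Apply the induction hypothesis to $Y'$ and take $L\ge i$.

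Now take $Y=\Theta^2$, and let $\Pi$ record the first $L$ coefficients. Since $Z_\infty=\{f_\theta=f_{\theta'}\}$, the map is injective on $\mathcal M$. It is continuous and $\mathcal M$ is compact, so it is a homeomorphism onto its image. The image is subanalytic because the $G_i$ are analytic near $\Theta$. Finally, $h$ is subanalytic because $h^2=2-2\langle\sqrt{f_\theta},\sqrt{f_{\theta'}}\rangle$ is analytic on $U^2$.

(ii) Decompose $W$ into cells on which $\theta$ is analytic, and refine the open cells according to the rank of $D\Phi$. Let $W^\circ$ be the union of the resulting open cells. It has full volume, and it is dense because $W$ is the closure of its interior.

The constant rank theorem gives coordinates in which $\Phi$ depends only on $u$. By (i), so does $p_w$. The derivative of $w\mapsto\sqrt{p_w}$ therefore has rank at most $r$. Its rank is at least $r$ because $\Phi=\Pi\sqrt{p_w}$. The Fisher information is four times the Gram matrix of this derivative. ∎

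**Lemma 2.** *The exponents in (2) exist at every $q\in\mathcal M$. The functions $\lambda$ and $m$ are definable and take finitely many values.*

*Proof.* For $\delta>0$, the set $\{w:h(q,p_w)<\delta\}$ is nonempty and relatively open in $W$, so $v_q(\delta)>0$. Then (10) gives the expansion of $v_q$, with $\lambda$ rational and $m$ a positive integer. The expansion of $V_q$ follows from

$$v_q\big(\sqrt{\epsilon/\kappa}\big)\le V_q(\epsilon)\le v_q\big(\sqrt\epsilon\big).$$

By (T2), $v_q(\delta)$ is jointly definable in $q$ and $\delta\in(0,1)$. So are the limits

$$\lambda(q)=\lim_{\delta\to0}\frac{\log v_q(\delta)}{2\log\delta},\qquad m(q)-1=\lim_{\delta\to0}\frac{\log v_q(\delta)-2\lambda(q)\log\delta}{\log\log(1/\delta)}.$$

Their ranges are countable definable subsets of $\mathbb R$, and are therefore finite. ∎

**Lemma 3.** *Each $\mathcal M_j$ is compact and definable, with $\dim\mathcal M_j\le j$. Every nonempty relatively open subset of $S_j$ has positive $\mathcal H^j$-measure.*

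*Proof.* The function $\rho$ is definable by Lemma 2 and (T1). Fix a level set $\Lambda$. Each point of $\Lambda\cap\{\rho\le j\}$ has an open neighborhood in $\Lambda$ of dimension at most $j$, and countably many of these neighborhoods cover that set. There are finitely many level sets, so $\{\rho\le j\}$ and its closure have dimension at most $j$.

Let $O$ be an open set meeting $S_j$. By shrinking $O$, we may assume that it misses $\mathcal M_{j-1}$, where $\mathcal M_{-1}=\emptyset$. Then $O$ contains a point $p$ with $\rho(p)=j$. A small open ball around $p$ in $\Lambda(p)$ has dimension $j$ and lies in $O\cap\{\rho\le j\}$. This ball is contained in $O\cap S_j$. ∎

**Lemma 4.**

**(i)** *If $Y\subset\mathcal M$ has $\mathcal H^j(Y)>0$, there is $c>0$ such that, for all $\delta>0$, $Y$ contains at least $c\delta^{-j}$ points at pairwise Euclidean distance greater than $\delta$.*

**(ii)** *Let $\Lambda$ be a level set with pair $(\lambda,m)$ and dimension $j$. There are a compact set $T\subset\Lambda$ and $c>0$ with the following property. For all small $\delta$, $T$ contains at least $c\delta^{-j}$ points $q_i$ at pairwise Hellinger distance greater than $2\delta$, each satisfying*

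$$v_{q_i}(\delta)\ge c\,\delta^{2\lambda}\big(\log\tfrac1\delta\big)^{m-1}.$$

*Proof.* (i) For $j=0$, one point suffices. Otherwise take a maximal set of such points, of size $I$. The closed $\delta$-balls around them cover $Y$. Thus $I(2\delta)^j$ is at least the $j$-dimensional Hausdorff content of $Y$, which is positive.

(ii) By (2), $\Lambda$ is the union over integers $a\ge2$ of the definable sets

$$\big\{q\in\Lambda:v_q(\delta)\ge a^{-1}\delta^{2\lambda}(\log\tfrac1\delta)^{m-1}\text{ for all }0<\delta<a^{-1}\big\}.$$

One of them has dimension $j$, so it contains a compact $T$ with $\mathcal H^j(T)>0$. Apply (i) to $T$ at scale $2\delta$, and use that $h$ is at least the Euclidean distance. ∎

**Lemma 5.** *Under the rank assumption of Theorem 2, $\eta_*>0$. For $0<\eta<\eta_*$ there is $C_1$ such that, for every $\delta>0$ and all points $q_i\in\mathcal M$ at pairwise Hellinger distance greater than $2\delta$,*

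$$\sum_iv_{q_i}(\delta)^{1+\eta}\le C_1\delta^{r\eta}.$$

*Proof.* By Lemma 1(ii), $J$ is positive and subanalytic on $W^\circ$. Hence $\mathrm{Vol}\{J\le t\}\to0$ as $t\to0$. By (10), this volume is $O(t^{b})$ for some $b>0$. So $J^{-\eta}$ is integrable for $\eta<b$, and $\eta_*>0$.

The sets $E_i=\{w\in W^\circ:h(q_i,p_w)\le\delta\}$ are disjoint. Fix an $r\times r$ minor $\mu(w)$ of $D\Phi(w)$. Let $\Psi:W^\circ\to\mathbb R^d$ list the $r$ components of $\Phi$ used in this minor, followed by the $d-r$ coordinates of $w$ not used in it. Then $|\det D\Psi|=|\mu|$.

On $\{\mu\ne0\}$, the fibers of $\Psi$ are discrete and subanalytic. By (T1) they are finite, with at most $N_0$ points for some $N_0$. The image $\Psi(E_i)$ lies in a box with $r$ sides of length $2\delta$ and $d-r$ sides of length $\operatorname{diam}W$. The area formula therefore gives $\int_{E_i}|\mu|\le C\delta^r$. Summing over the minors gives $\int_{E_i}J\le C'\delta^r$.

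Apply Hölder's inequality to $1=J^{\eta/(1+\eta)}J^{-\eta/(1+\eta)}$:

$$\mathrm{Vol}(E_i)^{1+\eta}\le\Big(\int_{E_i}J\Big)^{\eta}\int_{E_i}J^{-\eta}\le(C'\delta^r)^\eta\int_{E_i}J^{-\eta}.$$

Summing over the disjoint sets $E_i$ proves the claim. ∎

### A.3 Theorems

**Theorem 3.** *A level set $\Lambda$ with pair $(\lambda,m)$ satisfies $\dim\Lambda\le2\lambda$. Equality holds if and only if $\Lambda$ is generic. In that case $m=1$, and $2\lambda$ is the rank of the Fisher information on some open set of parameters.*

*Proof.* Let $j=\dim\Lambda$, and take $T$ and the points $q_i$ from Lemma 4(ii). The sets $\{w:h(q_i,p_w)\le\delta\}$ are disjoint, so

$$c^2\delta^{2\lambda-j}\big(\log\tfrac1\delta\big)^{m-1}\le\sum_iv_{q_i}(\delta)\le\mathrm{Vol}\{w:h(p_w,T)\le\delta\}\le1.\tag{11}$$

Letting $\delta\to0$ gives $j\le2\lambda$.

Suppose $j=2\lambda$. Then (11) forces $m=1$. Since $T$ is compact, the sets $\{w:h(p_w,T)\le\delta\}$ decrease to $\{w:p_w\in T\}$. By (11), this set has volume at least $c^2$. So $\Lambda$ is generic.

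Conversely, suppose $\Lambda$ is generic. The definable set $\{w:p_w\in\Lambda\}$ has positive volume, so it contains an open ball $O\subset W^\circ$. Let $r$ be the rank of $D\Phi$ on $O$. Since $\Phi(O)\subset\Lambda$, we have $r\le j$.

Fix $w_0\in O$, with coordinates $(u_0,u_0')$ as in Lemma 1(ii). Near $w_0$, the map $w\mapsto\sqrt{p_w}$ is Lipschitz and depends only on $u$. Thus $h(p_{w_0},p_w)\le C|u-u_0|$, and so $v_{p_{w_0}}(\delta)\ge c'\delta^r$ for small $\delta$. By (2), $2\lambda\le r$. We conclude that $r=j=2\lambda$, and $r$ is the Fisher rank on $O$ by Lemma 1(ii). ∎

**Theorem 4.** *Let $Y\subset\mathcal M$ be compact and definable, with $\dim Y\le j$. There are a constant $K$ and sets $\Gamma_n\subset Y$ with $|\Gamma_n|\le Kn^{j/2}$ such that, for every $n\ge1$, every sequence and every $q\in Y$,*

$$\min_{p\in\Gamma_n}\sum_{i=1}^n\log\frac{q(x_i)}{p(x_i)}\le KB_n.$$

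*Proof.* If $Y$ is finite, take $\Gamma_n=Y$. Otherwise choose a definable section $\sigma:Y\to\Theta$ with $f_{\sigma(q)}=q$. The set $\sigma(Y)$ is bounded and has dimension at most $j$. By (T3), it is the union of the images of finitely many charts $\phi:(0,1)^j\to\sigma(Y)$ with bounded derivatives up to order three. We add dummy variables if its dimension is less than $j$.

Each $\phi$ is Lipschitz, as are its first two derivatives, so all of them extend continuously to $[0,1]^j$. Since $\Theta$ and $Y$ are closed, the extension satisfies $\phi(u)\in\Theta$ and $f_{\phi(u)}\in Y$.

Put $s=\lceil\sqrt n\rceil$. Let $\Gamma_n$ consist of the distributions $f_{\phi(u)}$, over all charts $\phi$ and all $u\in\{0,\frac1s,\dots,1\}^j$. Each chart contributes at most $(s+1)^j\le3^jn^{j/2}$ points.

Fix a sequence and $q\in Y$. Choose a chart whose image contains $\sigma(q)$, and let

$$g(u)=\sum_{i=1}^n\log\frac{q(x_i)}{f_{\phi(u)}(x_i)}.$$

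By the chain rule and (A2), $\|\nabla^2g\|\le CnB_n$, where $C$ depends only on the charts. Taylor's theorem gives

$$|g(u)-g(u^*)-\nabla g(u^*)\cdot(u-u^*)|\le\tfrac12CnB_n|u-u^*|^2\tag{12}$$

for $u,u^*$ in the open cube, and by continuity in the closed cube.

Let $u^*$ minimize $g$ on $[0,1]^j$. Then $g(u^*)\le0$, since $g$ vanishes at a preimage of $\sigma(q)$. Let $u$ be a nearest grid point. A coordinate of $u^*$ equal to $0$ or $1$ is unchanged by the rounding. In every other coordinate, the partial derivative of $g$ at $u^*$ vanishes. The linear term in (12) is therefore zero. Since $|u-u^*|^2\le j/(4n)$, we obtain $g(u)\le CjB_n/8$. ∎

**Theorem 5.**

**(i)** *If $Y\subset\mathcal M$ has $\mathcal H^j(Y)>0$, there is $C_Y$ such that every code satisfies*

$$\sup_{q\in Y}\mathbb E_qR_n\ge\frac j2\log n-C_Y\qquad\text{for all }n\ge1.$$

**(ii)** *If $S\subset\mathcal M$ is definable of dimension $j$, then for every code and $\mathcal H^j$-almost every $q\in S$,*

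$$\limsup_{n\to\infty}\Big(\mathbb E_qR_n-\frac j2\log n\Big)>-\infty.$$

*Proof.* (i) By Lemma 4(i), choose $q_1,\dots,q_I\in Y$ with $I\ge cn^{j/2}$, at pairwise Euclidean distance greater than $n^{-1/2}$. Write $q_i^n$ for the product densities and $\bar P$ for their average. For any sub-probability density $P_n$,

$$\frac1I\sum_i\mathbb E_{q_i}R_n=\frac1I\sum_iD_{\rm KL}(q_i^n\|\bar P)+D_{\rm KL}(\bar P\|P_n)\ge\log I-\frac1I\sum_i\mathbb E_{q_i}\log\sum_l\frac{q_l^n}{q_i^n}.$$

Using $\sum_la_l\le(\sum_l\sqrt{a_l})^2$ and Jensen's inequality,

$$\mathbb E_{q_i}\log\sum_l\frac{q_l^n}{q_i^n}\le2\log\sum_l\Big(1-\frac{h(q_i,q_l)^2}2\Big)^n\le2\log\sum_le^{-n|q_i-q_l|^2/2},$$

where $|\cdot|$ is the Euclidean distance in $\mathbb R^L$. By comparing volumes of balls, at most $(2t+1)^L$ of the points lie within distance $t/\sqrt n$ of $q_i$. The last sum is thus at most

$$\sum_{t=1}^\infty(2t+1)^Le^{-(t-1)^2/2},$$

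which is a finite constant. This proves (i).

(ii) The functions $q\mapsto\mathbb E_qR_n$ are Borel measurable, by Fubini's theorem and a definable choice of $\theta$ for each $q$. Suppose that $\mathbb E_qR_n-\frac j2\log n\to-\infty$ on a subset of $S$ of positive $\mathcal H^j$-measure. Since $\mathcal H^j$ is $\sigma$-finite on $S$, Egorov's theorem gives a set $Y$ of positive measure on which this convergence is uniform. That contradicts (i). ∎

## B Further theoretical discussion on Stratified MDL

### B.1 Vanishing probabilities

The lower bound on probabilities assumed in (1) can be dropped.

**Proposition 1.** *Let $\mathcal X$ be finite, let $W$ be as in Appendix A.1, and let $w\mapsto p_w$ be any continuous subanalytic map into the closed simplex. There is a two-part code with*

$$R_n=\frac{k(q)}2\log n+O_p(1)\qquad\text{and}\qquad\mathbb E_qR_n\le\frac{k(q)}2\log n+O(1)$$

*as $n\to\infty$, at every $q\in\mathcal M$. Parts (c) and (d) of Theorem 1 also hold.*

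*Proof.* Take $\theta(w)=\Phi(w)=\sqrt{p_w}$, so that $h$ is the Euclidean distance. Fix $q$ and suppose that

$$h(q,p)\le\tfrac12\min_{x:q(x)>0}\sqrt{q(x)}.$$

Then $y\ge\frac12$ in (9) on the support of $q$. Off the support, the left side of (9) equals $p=(\sqrt p-\sqrt q)^2$. Thus $D_{\rm KL}(q\|p)\le5h(q,p)^2$ for such $p$.

This local bound replaces (A3) in Lemma 2. The proofs of Lemmas 1(ii), 3 and 4 and of Theorems 3 and 5 are unchanged, with the rank of $D\Phi$ in place of the Fisher rank. This gives (c) and (d).

Use the grids constructed in Theorem 4 and the lengths (5). The charts are Lipschitz, so some $p_n\in\Gamma_{n,k(q)}$ has $h(q,p_n)\le C/\sqrt n$. Put $\xi_n=\sum_i\log(q(x_i)/p_n(x_i))$. For large $n$ we have $\mathbb E_q\xi_n\le5C^2$, which gives the bound in expectation.

Since $\mathbb E_qe^{-\xi_n}\le1$, the negative part of $\xi_n$ has mean at most one. So $\mathbb E_q|\xi_n|$ is bounded, and $R_n\le\frac{k(q)}2\log n+O_p(1)$. The matching lower bound follows from (6) as before. ∎

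### B.2 The i.i.d. assumption

Theorem 1(a) makes no assumption about how the data arise. It compares the code with every member of the model on every sequence, so it applies equally to data from outside the model.

It also covers autoregressive models with a finite vocabulary and a bounded context window. Suppose the conditional probabilities $p_w(y\mid c)$ are positive, continuous and subanalytic in $w$. Let $\mathcal C$ be the finite set of contexts, including the short ones at the start of a text. Define a model on context–token pairs by

$$\tilde p_w(c,y)=\frac{p_w(y\mid c)}{|\mathcal C|}.$$

A text of length $n$ determines $n$ such pairs. The likelihood ratio between two parameters is the same for the text under $p_w$ as for these pairs under $\tilde p_w$.

Use the first part of the code from Theorem 1 for $\tilde p_w$, and encode the text autoregressively in the second part. For every text and every $w$, the total length exceeds the code length under $p_w$ by at most $\frac12k(\tilde p_w)\log n+C$. Neither stationarity nor ergodicity is needed.
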